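\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\AGM}{\operatorname{AGM}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\proofof}[1]{\medskip\noindent\textsc{Proof of #1}.\ }

\begin{document}

\title{Optimal convergence rates of maxima of independent centered bivariate Gaussian triangular arrays under power and linear normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} We consider triangular arrays of independent centered bivariate Gaussian vectors whose covariance matrices may vary within a row. The least Kolmogorov distance between the normalized maximum of the $n$th row and a given H\"usler-Reiss distribution, taken over all such arrays and all norming constants, is shown to be $n^{-\gamma+o(1)}$. Here $\gamma=0.4281\ldots$ under power normalization and $\gamma=0.7939\ldots$ under linear normalization. Both exponents are given by elliptic integrals and do not depend on the H\"usler-Reiss parameter. Thus suitably chosen unequal variances turn the logarithmic rate of standard Gaussian arrays into a polynomial one, and at the optimum power normalization is worse than linear normalization by a power of $n$.

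\medskip
\noindent{\bf Keywords:} Optimal convergence rate; Maximum; Bivariate Gaussian triangular array; Power normalization; Green potential

\section{Introduction}\label{sec1}

For each $n\ge1$, let $(X_{n,k},Y_{n,k})$, $1\le k\le n$, be independent bivariate Gaussian vectors with mean zero and positive variances. We call such a family a \emph{centered array} and write
$$F_n(x,y)=\PP\Big(\max_{k\le n}X_{n,k}\le x,\ \max_{k\le n}Y_{n,k}\le y\Big).$$
Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density, and define $b_n$ by $n(1-\Phi(b_n))=1$. In the model of H\"usler and Reiss (1989), all variances equal $1$ and the $n$th row has a common correlation $\rho_n$ with $b_n^2(1-\rho_n)/2\to\lambda^2\in[0,\infty]$. Then $F_n(b_n+x/b_n,b_n+y/b_n)$ converges to
$$H_\lambda(x,y)=\exp\Big(-\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big)e^{-y}-\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)e^{-x}\Big).$$
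The margins of $H_\lambda$ are Gumbel, with complete dependence for $\lambda=0$ and independence for $\lambda=\infty$.

This convergence is slow. Under refined conditions on $\rho_n$, Hashorva et al.\ (2016) found a second order term of size $b_n^{-2}\sim1/(2\ln n)$, and Liao and Peng (2014) gave uniform rates. Weng and Liao (2017) used the power normalization of Pancheva (1985). They expanded $F_n(b_nx^{b_n^{-2}},b_ny^{b_n^{-2}})$ around $H_\lambda(\ln x,\ln y)$ and again found a term of size $b_n^{-2}$. Although the orders agree, their numerical study indicates that linear normalization is more accurate except at small arguments. For comparisons of the two normalizations for i.i.d.\ sequences, see Barakat et al.\ (2010).

Hall (1979) proved that no linear norming constants improve the order $1/\ln n$ for i.i.d.\ Gaussian maxima. Squaring the maximum (Hall, 1980) or using a penultimate law (Cohen, 1982) gives $(\ln n)^{-2}$, but Zhou and Peng (2016) showed that the gain from squaring is lost in the bivariate model when $0<\lambda<\infty$. Engelke et al.\ (2015) obtained limit laws for centered arrays with varying covariance matrices and variances close to a common value. Liao and Peng (2015) derived expansions for unit variances and varying correlations, and these rates are logarithmic too.

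Here we ask how far the rate can be improved within the class of all centered arrays, and whether the two normalizations still give the same order. For norming constants $\alpha_n$ and $\beta_n>0$, with $\alpha_n>0$ in the power case, put
\begin{align}
\Delta_n^{\rm P}&=\sup_{x,y>0}\big|F_n(\alpha_nx^{\beta_n},\alpha_ny^{\beta_n})-H_\lambda(\ln x,\ln y)\big|,\label{DP}\\
\Delta_n^{\rm L}&=\sup_{x,y\in\R}\big|F_n(\alpha_n+\beta_nx,\alpha_n+\beta_ny)-H_\lambda(x,y)\big|.\label{DL}
\end{align}
We prove that, for every fixed $\lambda\in[0,\infty]$,
\begin{equation}\label{main}
\inf\Delta_n^{\rm P}=n^{-0.4281\ldots+o(1)},\qquad \inf\Delta_n^{\rm L}=n^{-0.7939\ldots+o(1)},
\end{equation}
where the infima run over all centered arrays and all norming constants. To our knowledge, the optimal exponents were not known even for a single coordinate.

The proof leads to the approximation of $y^{-a}$ and $e^{-2a(\sqrt y-1)}$ on $[1,\infty)$ by exponential sums. Approximation of a fixed function by such sums, with the number of terms as the cost, is well studied; see Braess and Hackbusch (2005), Koyama (2023) and the recent preprint arXiv:2612.31705. In our problem $a$ grows with $n$, the coefficients must be nonnegative integers, and the cost is their sum. We borrow three ideas. The use of a Green equilibrium measure in an external field to place the zeros of a rational function goes back to Gonchar and Rakhmanov (1989). The restricted range inequality in Lemma \ref{round} is of the type introduced by Mhaskar and Saff (1985). The rounding in that lemma is sigma-delta quantization, as in Daubechies and DeVore (2003).

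Section \ref{sec2} states the results, Section \ref{sec3} evaluates the constants, and Section \ref{sec4} contains the proofs.

\section{Main results}\label{sec2}

We refer to power and linear normalization as cases (P) and (L), and write $\Delta_n$ for \eqref{DP} or \eqref{DL} accordingly. Let $\AGM$ denote the arithmetic-geometric mean, and let
$$W(p,q)=\frac12\int_0^\pi|q-pe^{i\theta}|\,d\theta,$$
which is a quarter of the perimeter of the ellipse with semi-axes $q\pm p$. Define
\begin{equation}\label{S}
\begin{array}{llll}
\text{(P)}&S(t)=1+\ln t,\quad&p_0=1/e,\quad&q_0\text{ the solution of }\AGM(p_0,q_0)=1,\\[2pt]
\text{(L)}&S(t)=2-1/t,&p_0=1/2,&q_0=2.
\end{array}
\end{equation}
In both cases $S$ is increasing on $(0,\infty)$, $S(p_0)=0$ and $S(1)=1$. The exponent $\gamma$ is
\begin{equation}\label{gamma}
\gamma_{\rm P}=\frac{W(1/e,q_0)}{2(1+\ln q_0)}-\frac12=0.4281\ldots,\qquad
\gamma_{\rm L}=\frac23\big(W(1/2,2)-2\big)=0.7939\ldots,
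\end{equation}
respectively. Each theorem below holds in both cases. We begin with the lower bound.

\begin{theorem}\label{th1}
For every $\lambda\in[0,\infty]$, every centered array and all norming constants,
$$\liminf_{n\to\infty}\frac{\ln\Delta_n}{\ln n}\ge-\gamma .$$
\end{theorem}

The next result shows that this bound is attained. Since the rows can be chosen separately, the two theorems together give \eqref{main}.

\begin{theorem}\label{th2}
For every $\lambda\in[0,\infty]$ there exist a centered array and norming constants such that $\Delta_n=n^{-\gamma+o(1)}$.
\end{theorem}

\begin{remark}
(i) The proof of Theorem \ref{th1} uses only the first margin. So nothing is gained by allowing different norming constants for the two coordinates, or by letting $\lambda$ depend on $n$. The exponents are also exact in one dimension. In particular, the least Kolmogorov distance between a Gumbel law and the maximum of $n$ independent centered Gaussian variables is $n^{-\gamma_{\rm L}+o(1)}$.

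(ii) The lower bound uses both independence and zero means. The inequality $\gamma_{\rm P}<\gamma_{\rm L}$ compares the best array for each normalization. It does not compare the two normalizations on an arbitrary given array.

(iii) In our construction for $0<\lambda<\infty$, the coordinates of each vector are almost perfectly correlated, and $\lambda$ is produced by the spread of the ratios $\Var X_{n,k}/\Var Y_{n,k}$. That these ratios affect the limit is already seen in Theorem 2.1 of Engelke et al.\ (2015).
\end{remark}

Conversely, the optimal rate forces a particular profile of variances. Put
\begin{equation}\label{an}
a_n=\frac1{2\beta_n}\quad\text{in case (P)},\qquad a_n=\frac{\alpha_n}{2\beta_n}\quad\text{in case (L)}.
\end{equation}

\begin{theorem}\label{th3}
Suppose that a centered array and norming constants satisfy $\Delta_n=n^{-\gamma+o(1)}$. Then $a_n\sim(\ln n)/S(q_0)$, and for every $t\in(p_0,q_0)$,
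$$\#\Big\{k\le n:\ \Var X_{n,k}\ge\frac{\alpha_n^2}{2a_nt}\Big\}=n^{S(t)/S(q_0)+o(1)}.$$
The same holds for $Y_{n,k}$.
\end{theorem}

\section{Numerical analysis}\label{sec3}

The constants follow from a few steps of the $\AGM$ iteration and the Gauss-Kummer series
$$W(p,q)=\frac{\pi q}2\sum_{j\ge0}\binom{1/2}{j}^2\Big(\frac pq\Big)^{2j}.$$
Their rounded values are listed in Table \ref{tab}.

\begin{table}[ht]\centering
\caption{Constants for the two normalizations}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
&$p_0$&$q_0$&$q_0/p_0$&$W(p_0,q_0)$&$S(q_0)$&$\gamma$\\\hline
Power&0.3679&1.9590&5.325&3.1044&1.6724&0.4281\\\hline
Linear&0.5&2&4&3.1909&1.5&0.7939\\\hline
\end{tabular}
\end{table}

The table has three consequences.
i) As $\epsilon\to0$, the least row length that allows an error $\epsilon$ is $\epsilon^{-1/\gamma+o(1)}$. Here $1/\gamma\approx2.34$ under power normalization and $1/\gamma\approx1.26$ under linear normalization.
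ii) An optimal array needs $b_n^2\beta_n\to1.672\ldots$ in case (P) and $b_n^2\beta_n/\alpha_n\to3/2$ in case (L). For the norming constants of Weng and Liao (2017) and Hashorva et al.\ (2016), both quantities equal $1$.
iii) In an optimal array, the ratio of the largest to the smallest variance in a row is at least $q_0/p_0-o(1)$.

These statements are asymptotic. We do not estimate the $o(1)$ terms and make no claim for moderate $n$.

\section{Proofs}\label{sec4}

We treat the two cases together. Put $Q(t)=t-S(t)$. For $q\ge1$, let $p\in(0,1]$ always denote the solution of
$$\AGM(p,q)=1\quad\text{in case (P)},\qquad pq=1\quad\text{in case (L)}.$$
It is continuous and strictly decreasing in $q$, and it equals $p_0$ when $q=q_0$. Define the continuous function
\begin{equation}\label{ell}
\ell=\ell(q)=\begin{cases}\frac12W(p,q)-1-\frac12\ln(pq)&\text{in case (P)},\\ W(p,q)-2&\text{in case (L)}.\end{cases}
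\end{equation}
Then $\ell(1)=0$ and $\ell(q_0)=\gamma S(q_0)$. The first lemma identifies $\ell$ as an equilibrium constant.

\begin{lemma}\label{equil}
(i) For $q>1$ there is a positive measure $\mu$ on $[p,q]$, with bounded density, whose Green potential
$$U(t)=\int\ln\Big|\frac{t+s}{t-s}\Big|\,\mu(ds)$$
satisfies $U+Q=\ell$ on $[p,q]$. Moreover, $U+Q$ is strictly decreasing on $(0,p]$ and strictly increasing on $[q,\infty)$.

(ii) The function $\ell$ is strictly increasing, and $\ell(q)<\gamma S(q)$ for $1\le q<q_0$.
\end{lemma}

\proofof{Lemma \ref{equil}}
In this proof $k=p/q$ and $k'=\sqrt{1-k^2}$. Let $K,E$ and $K',E'$ be the complete elliptic integrals with moduli $k$ and $k'$. We use the classical identities of Gauss, Legendre and Landen (Borwein and Borwein, 1987, Chapter 1):
$$\AGM(p,q)=\frac{\pi q}{2K'},\qquad EK'+E'K-KK'=\frac\pi2,\qquad W(p,q)=q(2E-k'^2K).$$

(i) Let $R(t)=\sqrt{(t^2-p^2)(t^2-q^2)}$ be the branch that is analytic off $\pm[p,q]$ and asymptotic to $t^2$. It is even and negative on $(-p,p)$, and it equals $i|R|$ on the upper side of $(p,q)$.

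In case (L), put $Y(t)=(1+R(t))/t^2$. This function is regular at $0$ because $R(0)=-pq=-1$. In case (P), put
$$Y(t)=\frac{w(t)}t,\qquad w(t)=\int_0^t\frac{s^2-q^2E'/K'}{R(s)}\,ds .$$
We have
$$\int_p^q\frac{ds}{|R|}=\frac{K'}q,\quad\int_p^q\frac{s^2ds}{|R|}=qE',\quad\int_0^p\frac{ds}{|R|}=\frac Kq,\quad\int_0^p\frac{s^2ds}{|R|}=q(K-E).$$
By the first two formulas, $w$ is single-valued and odd, and $w(p)=w(q)$. By the last two, $w(p)=\pi q/(2K')=1$. Along the upper side of $(p,q)$ we therefore have $\re w=1$, while $\im w$ increases from $0$ and then decreases to $0$. Also, $w$ is increasing on $(0,p)$ and on $(q,\infty)$.

In both cases $Y$ is even, bounded and analytic off $\pm[p,q]$, with $Y(\infty)=1$. On the upper side of $(p,q)$ it satisfies $\re Y=S'$ and $\im Y>0$. Let $\mu(ds)=\pi^{-1}\im Y(s+i0)\,ds$. Cauchy's formula in the variable $t^2$ gives
$$Y(t)=1+\int\frac{2s}{s^2-t^2}\,\mu(ds),$$
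and hence $(U+Q)'=\re Y-S'$ on $(0,\infty)$. This derivative vanishes on $(p,q)$. Elsewhere it equals $(w-1)/t$ in case (P) and $R/t^2$ in case (L), so it is negative on $(0,p)$ and positive on $(q,\infty)$.

Let $\ell_*$ be the value of $U+Q$ on $[p,q]$. Since $U(0)=U(\infty)=0$,
\begin{equation}\label{two}
\ell_*=\int_0^pY\,dt-S(p)=q-\int_q^\infty(Y-1)\,dt-S(q).
\end{equation}
Integration by parts and the substitution $t=q/s$ give
$$q+\int_q^\infty\Big(1-\frac{R(t)}{t^2}\Big)dt=q\int_0^1\frac{1+k^2-2k^2s^2}{\sqrt{(1-s^2)(1-k^2s^2)}}\,ds=q(2E-k'^2K)=W(p,q).$$
In case (L), the second expression in \eqref{two} is therefore $W(p,q)-2$. In case (P), we have $w(t)-w(pq/t)=R(t)/t$ for $t\ge q$, because both sides vanish at $q$ and have derivative $(t^2-p^2q^2/t^2)/R(t)$. Thus $\int_0^pY\,dt=\int_q^\infty(Y-R/t^2)\,dt$. Adding the two expressions in \eqref{two} gives $2\ell_*=W(p,q)-2-\ln(pq)$. So $\ell_*=\ell$ in both cases.

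(ii) We have $q=2K'/\pi$ in case (P) and $q=k^{-1/2}$ in case (L), and $k$ decreases as $q$ increases. The standard differentiation formulas read
$$k\frac d{dk}(2E-k'^2K)=E-k'^2K,\qquad k\frac d{dk}\ln K'=-A,\qquad\text{where } A=\frac{E'-k^2K'}{k'^2K'}.$$
Legendre's identity says that $(1-A)k'^2KK'=EK'-\pi/2$. In case (P) we obtain $k\,dS(q)/dk=-A$ and
$$k\frac{d\ell}{dk}=\frac{K'}\pi\big((1-2A)E-(1-A)k'^2K\big)+A-\frac12=-A\Big(\frac2\pi EK'-1\Big).$$
In case (L) we obtain $S(q)=2-p$ and $d\ell/dp=-k'^2K/k$. Hence
$$\frac{d\ell}{dS(q)}=\frac2\pi EK'-1\quad\text{in case (P)},\qquad\frac{d\ell}{dS(q)}=\frac{k'^2K}k\quad\text{in case (L)}.$$
Both expressions are positive, and they decrease in $k$ because $E$, $K'$ and $k'^2K$ do. So $\ell$ is a strictly increasing convex function of $S(q)$. As $\ell(q)-\gamma S(q)$ is negative at $q=1$ and zero at $q_0$, it is negative in between. \qed

\medskip
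From now on $a$ is a parameter tending to infinity. For fixed $q>1$, let $N=\lfloor a\mu([p,q])/2\rfloor$. Take equally spaced quantiles $\tau_1,\dots,\tau_N$ of $\mu$, so that $2a^{-1}\sum_j\delta_{\tau_j}\to\mu$ weakly, and put
$$\omega(t)=\prod_{j=1}^N(t+\tau_j)^2,\qquad B(t)=\prod_{j=1}^N\Big(\frac{t-\tau_j}{t+\tau_j}\Big)^2.$$

\begin{lemma}\label{blaschke}
Uniformly in $t>0$, we have $0\le B(t)\le e^{-aU(t)+o(a)}$. For each fixed interval $J\subset[p,q]$ of positive length, $\int_JBe^{aU}dt\ge e^{-o(a)}$.
\end{lemma}

\proofof{Lemma \ref{blaschke}}
The truncated kernel $g_L(t,s)=\min(L,\ln|(t+s)/(t-s)|)$ is continuous on the compact set $[0,\infty]\times[p,q]$. Hence $-a^{-1}\ln B(t)\ge\int g_L(t,s)\mu(ds)-o(1)$ uniformly in $t$. Since $\mu$ has bounded density, the integral tends to $U(t)$ uniformly as $L\to\infty$. This proves the first claim.

The function $s\mapsto\int_J\ln|(t+s)/(t-s)|\,dt$ is continuous, so $\int_J(\ln B+aU)\,dt=o(a)$. Jensen's inequality gives the second claim. \qed

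\medskip
Let $\Phi_\rho$ be the standard bivariate Gaussian distribution function with correlation $\rho$. For $v>0$ and $\xi\in\R$ put
$$\Psi_\rho(v,\xi)=-\ln\Phi_\rho\big(\sqrt{2ve^{\xi}},\sqrt{2ve^{-\xi}}\big),\qquad\psi(v)=-\ln\Phi(\sqrt{2v}),\qquad\chi(v)=1-\Phi(\sqrt{2v}).$$
Note that $\Psi_1(v,\xi)=\psi(ve^{-|\xi|})$. The next lemma rests on the polar form of Gaussian tail probabilities, cf.\ Craig (1991).

\begin{lemma}\label{laplace}
For $\rho\in[0,1]$ we have $\Psi_\rho(v,\xi)=\int e^{-vu}\kappa_{\rho,\xi}(du)$, where $\kappa_{\rho,\xi}$ is a positive measure on $[e^{-|\xi|},\infty)$ of mass at most $\ln4$. The measure $\kappa=\kappa_{1,0}$, which represents $\psi$, has mass $\ln2$ and dominates $(2\pi)^{-1}u^{-3/2}du$ on $[1,\infty)$. There is also a positive measure $\tilde\kappa$ on $[2,\infty)$, of mass at most $1$, such that
\begin{equation}\label{psichi}
\psi(v)=\chi(v)+\int\chi(vu)\,\tilde\kappa(du).
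\end{equation}
\end{lemma}

\proofof{Lemma \ref{laplace}}
Write $\rho=\cos\theta_0$. A vector with law $\Phi_\rho$ is $\sqrt{2\mathcal E}\,(\cos\Theta,\cos(\Theta-\theta_0))$, where $\mathcal E$ is standard exponential and $\Theta$ is an independent uniform angle. Conditioning on $\Theta$ gives $1-e^{-\Psi_\rho(v,\xi)}=\int e^{-vu}\Pi(du)$, where $\Pi$ is the restriction to finite values of the law of
$$\min\big(e^\xi/\cos_+^2\Theta,\ e^{-\xi}/\cos_+^2(\Theta-\theta_0)\big),\qquad \cos_+=\max(\cos,0).$$
The mass of $\Pi$ is $1-\Phi_\rho(0,0)\le3/4$, and we take $\kappa_{\rho,\xi}=\sum_{j\ge1}\Pi^{*j}/j$.

For $\rho=1$ and $\xi=0$, the measure $\Pi$ has mass $1/2$ and density $1/(2\pi u\sqrt{u-1})$ on $(1,\infty)$. This gives the claims about $\kappa$. Moreover, $\tilde\Pi=\sum_{j\ge1}\Pi^{*j}$ is then a probability measure on $[1,\infty)$, and for $x>0$,
$$\frac{\varphi(x)}{\Phi(x)}-\varphi(x)=\varphi(x)\sum_{j\ge1}(1-\Phi(x))^j=\int\varphi\big(x\sqrt{1+u}\big)\,\tilde\Pi(du).$$
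Integrating over $x>\sqrt{2v}$ yields \eqref{psichi}. \qed

\medskip
Let $V_0(y)=y^{-a}$ in case (P) and $V_0(y)=e^{-2a(\sqrt y-1)}$ in case (L). Theorems \ref{th1} and \ref{th3} rest on the following lemma, which shows that an accurate approximation of $V_0$ prescribes the number of variables at each variance.

\begin{lemma}\label{count}
Fix $q>1$ and $\delta>0$. Suppose that, along a sequence $a\to\infty$, finite families $(t_k)$ of positive numbers satisfy
\begin{equation}\label{hyp}
\sup_{y\ge1}\Big|\sum_k\psi(at_ky)-V_0(y)\Big|\le e^{-a(\ell+\delta)}.
\end{equation}
Then $Z(t):=\#\{k:t_k\le t\}=e^{aS(t)+o(a)}$ for every $t\in(p,q)$.
\end{lemma}

\proofof{Lemma \ref{count}}
Let $\nu$ be the sum over $k$ of the images of $\kappa$ under $u\mapsto t_ku$, so that $\sum_k\psi(at_ky)=\int e^{-asy}\nu(ds)$. We also have $V_0(y)=\int_0^\infty e^{-asy}m(s)\,ds$, where
$$m(s)=\frac{a^ae^{-a}}{\Gamma(a)}s^{-1}e^{aS(s)}\quad\text{in case (P)},\qquad m(s)=\sqrt{\frac a\pi}\,s^{-3/2}e^{aS(s)}\quad\text{in case (L)}.$$
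Both prefactors are $e^{o(a)}$. Since $U\ge0$ and $U+Q\ge\ell$, we have $a(U+Q)\ge(a-1)\ell+Q$. Lemma \ref{blaschke} then gives
\begin{equation}\label{total}
\int_0^\infty B(s)e^{-as}m(s)\,ds\le e^{-a\ell+o(a)}.
\end{equation}

Let $f$ be a rational function with $|f(z)|\le A/(1+|z|^2)$ for $\re z\ge-1/a$. By Laplace inversion, $f(s)=\int_0^\infty e^{-sx}\check f(x)\,dx$ with $|\check f(x)|\le Ae^{-x/a}$. Applying \eqref{hyp} at $y=1+x/a$ and integrating, we get
\begin{equation}\label{test}
\Big|\int f(s)e^{-as}\nu(ds)-\int f(s)e^{-as}m(s)\,ds\Big|\le aAe^{-a(\ell+\delta)}.
\end{equation}
On this half-plane each of the $O(a)$ factors of $B$ has modulus at most $1+O(1/a)$, so $B=O(1)$ there.

We first bound $Z(t)$ from above. Fix $t'\in(t,q)$. By \eqref{hyp} at $y=2$ we have $\max_k\psi(2at_k)\to0$, so all $t_k\ge1/a$ for large $a$. By Lemma \ref{laplace}, $\nu$ then dominates a constant multiple of $Z(t)a^{-1/2}ds$ on $[t,t']$. On $[p,q]$ we have
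\begin{equation}\label{band}
e^{-as}=e^{aU(s)}e^{-a(\ell+S(s))}.
\end{equation}
Take $f(s)=B(s)/(1+s)^2$. Lemma \ref{blaschke}, \eqref{total} and \eqref{test} give
$$Z(t)e^{-a(\ell+S(t'))-o(a)}\le\int f(s)e^{-as}\nu(ds)\le e^{-a\ell+o(a)}.$$
Letting $t'\downarrow t$ proves the upper bound.

For the lower bound, fix $t'\in(p,t)$ and put
$$G(z)=1-\Big(\frac{z-\sqrt{tt'}}{z+\sqrt{tt'}}\Big)^2,\qquad\eta=G(t)=G(t').$$
On $(0,\infty)$ the function $G$ is positive, has maximum $1$, and exceeds $\eta$ exactly on $(t',t)$. For $\re z\ge-1/a$ we have $|G(z)|\le3$ and $G(z)=O(1/(1+|z|))$. Take $f=BG^j(G-\eta)$ with $j=\lfloor\delta a/2\rfloor$. The right side of \eqref{test} is then $O(e^{-a(\ell+\delta/3)})$.

For each $\eta'\in(\eta,1)$, Lemma \ref{blaschke} on the interval $\{G\ge\eta'\}$ and \eqref{total} show that
$$\int f(s)e^{-as}m(s)\,ds\ge(\eta')^je^{-a\ell-o(a)}-\eta^je^{-a\ell+o(a)}.$$
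Since $\eta'$ can be arbitrarily close to $1$, this integral is at least $e^{-a\ell-o(a)}$. By \eqref{test}, so is $\int f(s)e^{-as}\nu(ds)$. Now $f\le0$ outside $[t',t]$. Inside that interval, $f(s)e^{-as}\le e^{-a(\ell+S(t'))+o(a)}$ by \eqref{band} and Lemma \ref{blaschke}. Therefore
$$Z(t)\ge\nu([t',t])\ge e^{aS(t')-o(a)}.$$
It remains to let $t'\uparrow t$. \qed

\proofof{Theorems \ref{th1} and \ref{th3}}
Suppose that $\Delta_n\le n^{-\gamma'+o(1)}$ along a subsequence, for some $\gamma'\ge\gamma$. We work along this subsequence and write $a=a_n$. Put $g(x)=-\ln F_n(x,\infty)$. Let $g_0(x)=(x/\alpha_n)^{-1/\beta_n}$, $x>0$, in case (P), and $g_0(x)=e^{-(x-\alpha_n)/\beta_n}$ in case (L). Then $|e^{-g}-e^{-g_0}|\le\Delta_n$.

We first show that $a\to\infty$. The ratio $\psi(4v)/\psi(v)^3$ is bounded on $(0,\infty)$, so $g(2x)\le Cg(x)^3$ for $x>0$, with an absolute constant $C$. Fix $\eta\in(0,\ln2)$ and define $x_n$ by $g_0(x_n)=\eta$. Since $F_n(0,\infty)\le1/2$, we have $x_n>0$ for large $n$. The value $g_0(2x_n)$ is $4^{-a}\eta$ in case (P) and $e^{-2a}\eta^2$ in case (L). If $a\le A$ infinitely often for some $A>0$, we obtain $e^{-2A}\eta^2\le C\eta^3$ in the limit. This is false for small $\eta$.

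Thus $a\to\infty$, and $\alpha_n>0$ for large $n$. Put $t_k=\alpha_n^2/(2a\Var X_{n,k})$ and
$$\tilde g(y)=g(\alpha_n\sqrt y)=\sum_{k\le n}\psi(at_ky).$$
For $y\ge1$ we have $g_0(\alpha_n\sqrt y)=V_0(y)\le1$. Hence $\sup_{y\ge1}|\tilde g-V_0|\le3\Delta_n$ for large $n$.

Pass to a further subsequence on which $(\ln n)/a\to\theta\in[0,\infty]$. By Lemma \ref{laplace}, $\tilde g$ is log-convex with $\tilde g(0)\le n$, so
$$\tilde g(1)^{1+1/a}\le n^{1/a}\,\tilde g(1+1/a).$$
As $\tilde g(1)\to1$ and $\tilde g(1+1/a)\to e^{-1}$, we get $\theta\ge1$.

Lemma \ref{count} applies to every $q>1$ with $\ell(q)<\gamma'\theta$. Since $Z(t)$ is an integer not exceeding $n$, its conclusion forces $0\le S(t)\le\theta$ on $(p,q)$. We have shown that, for $q>1$,
\begin{equation}\label{key}
\ell(q)<\gamma'\theta\quad\Longrightarrow\quad q\le q_0\ \text{ and }\ S(q)\le\theta .
\end{equation}

Suppose $\theta<S(q_0)$, and write $\theta=S(q_1)$ with $1\le q_1<q_0$. By Lemma \ref{equil}(ii), $\ell(q_1)<\gamma'\theta$, so \eqref{key} fails for $q$ slightly larger than $q_1$. Hence $\theta\ge S(q_0)$. Applying \eqref{key} with $q\downarrow q_0$ gives $\gamma'\theta\le\ell(q_0)=\gamma S(q_0)$. It follows that $\gamma'=\gamma$ and $\theta=S(q_0)$.

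The first equality proves Theorem \ref{th1}. Under the assumption of Theorem \ref{th3}, the second holds for every limit point $\theta$, so $a_n\sim(\ln n)/S(q_0)$. Lemma \ref{count} then applies along the full sequence for every $q\in(1,q_0)$ and gives the remaining assertion. \qed

\medskip
Two more lemmas are needed for Theorem \ref{th2}. The first replaces real weights by integer weights on a shorter interval. From now on we fix $q\in(1,q_0)$ and $p_1\in(p_0,p)$, and put
$$I=[p_1,q_0],\qquad\varepsilon=e^{-\delta a},\qquad y_a=1-a^{-1/3},$$
where $\delta>0$ is a constant. Note that $\ell<\gamma S(q_0)<q_0\le2$.

\begin{lemma}\label{round}
Fix $T>q_0$ and let $\mathcal G=\varepsilon\mathbb Z\cap(0,2T]$. For every sufficiently small $\delta$, the following holds for all large $a$. Suppose that real numbers $w_s$, $s\in\mathcal G$, satisfy
$$|w_s|\le e^{aS(s)}\quad\text{on }\mathcal G,\qquad w_s\ge\varepsilon^2e^{aS(s)}\quad\text{on }\mathcal G\cap I.$$
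Then there are integers $0\le n_s\le3e^{aS(q_0)}$, vanishing for $s\notin I$, such that
$$\sup_{y\ge y_a}\Big|\sum_{s\in\mathcal G}(w_s-n_s)e^{-asy}\Big|\le\varepsilon^{-2}e^{-a\ell}.$$
\end{lemma}

\proofof{Lemma \ref{round}}
\emph{Step 1: moving the weights into $I$.}
For a real polynomial $P$ of degree less than $2N$, put
$$f_P(s)=(1+s)e^{-ay_as}\frac{P(s)}{\omega(s)},\qquad\|P\|=\max_{[p,q]}\frac{|P|}\omega e^{-aQ}.$$
Uniformly on $(0,2T]$ we have $|f_P|e^{aS}=e^{o(a)}|P/\omega|e^{-aQ}$.

The function $\ln|P(z)|-a\int\ln|z-s|\,\mu(ds)$ is subharmonic off $[p,q]$ and tends to $-\infty$ at infinity. So it is bounded above by its maximum on $[p,q]$. On $[0,2T]$ it equals $\ln|P/\omega|+aU+o(a)$. Therefore
$$|P/\omega|\,e^{-aQ}\le e^{-a(U+Q-\ell)+o(a)}\|P\|\quad\text{on }(0,2T].$$
By Lemma \ref{equil}(i), $U+Q-\ell\ge\eta$ outside $I$ for some $\eta>0$ that does not depend on $\delta$. Hence
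\begin{equation}\label{out}
\sum_{s\in\mathcal G\setminus I}|w_sf_P(s)|\le\varepsilon^{-1}e^{-\eta a+o(a)}\|P\|.
\end{equation}

Next take an interval $J\subset[p,q]$ of length $1/a$ that contains a point where $\|P\|$ is attained. On $J$ the weight $e^{-aQ}/\omega$ varies by a bounded factor, and Markov's polynomial inequality gives $\max_J|P'|=O(a^3)\max_J|P|$. So some point of $\mathcal G\cap J$ has $|P|\ge\frac12\max_J|P|$, and
\begin{equation}\label{in}
\sum_{s\in\mathcal G\cap I}w_s|f_P(s)|\ge\varepsilon^2e^{-o(a)}\|P\|.
\end{equation}
All $o(a)$ terms here are uniform in $P$ and $(w_s)$. If $3\delta<\eta$, the sum in \eqref{out} is at most half the sum in \eqref{in} for large $a$. By the Hahn-Banach theorem there are numbers $|\theta_s|\le1/2$ with
$$\sum_{s\in\mathcal G\setminus I}w_sf_P(s)=\sum_{s\in\mathcal G\cap I}\theta_sw_sf_P(s)\quad\text{for all }P.$$
Put $w_s'=(1+\theta_s)w_s$ on $I$ and $w_s'=0$ elsewhere. Then $|w_s-w_s'|\le e^{aS(s)}$, and $\sum_s(w_s-w_s')f_P(s)=0$ for all $P$. By linearity this holds for complex $P$ as well.

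\emph{Step 2: the error of this move.}
Let $H^2$ be the Hardy space of the right half-plane, with $\|g\|_2^2=(2\pi)^{-1}\int|g(iv)|^2dv$. Recall that $|g(s)|\le\|g\|_2/\sqrt{2s}$ for $s>0$. The function $B$ is a finite Blaschke product, and the orthogonal complement of $BH^2$ is $\{P/\omega:\deg P<2N\}$. For $y\ge y_a$ we can therefore write
$$\frac{e^{-a(y-y_a)z}}{1+z}=\frac{P(z)}{\omega(z)}+B(z)g(z),\qquad\|g\|_2\le\frac1{\sqrt2}.$$
Step 1, Lemma \ref{blaschke} and the inequality $U+Q\ge\ell$ now give
\begin{equation}\label{move}
\Big|\sum_{s\in\mathcal G}(w_s-w_s')e^{-asy}\Big|\le\sum_{s\in\mathcal G}e^{aS(s)-ay_as}B(s)\frac{1+s}{2\sqrt s}\le\varepsilon^{-1}e^{-a\ell+o(a)}.
\end{equation}

\emph{Step 3: rounding.}
Write $\mathcal G\cap I=\{s_1,\dots,s_M\}$, where $s_j=s_1+(j-1)\varepsilon$. Fix an integer $D>1+2/\delta$ and let $\nabla u_j=u_j-u_{j-1}$. Set $u_j=0$ for $j\le0$ and for $j>M$. For $j=1,\dots,M$ in turn, choose an integer $n_{s_j}$ and a number $|u_j|\le1/2$ with
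$$w_{s_j}'-n_{s_j}=\nabla^Du_j.$$
Then $|w_s'-n_s|\le2^D$. If $2\delta<S(p_1)$, then $\min_Iw_s'\to\infty$, so $0\le n_s\le3e^{aS(q_0)}$ for large $a$. We have
$$\sum_{j=1}^{M+D}(\nabla^Du_j)e^{-as_jy}=(1-e^{-a\varepsilon y})^D\sum_{j=1}^Mu_je^{-as_jy},$$
and $s_j>q_0$ for $j>M$. Hence, uniformly in $y\ge y_a$,
$$\Big|\sum_s(w_s'-n_s)e^{-asy}\Big|\le M(a\varepsilon y)^De^{-ap_0y}+D2^De^{-aq_0y}=O\big(\varepsilon^{D-1}+e^{-aq_0y_a}\big)=O(e^{-a\ell}).$$
Together with \eqref{move}, this proves the lemma. \qed

\medskip
The last lemma supplies the real weights. Fix $\lambda\in(0,\infty)$, and let $h=\varepsilon^{1/3}$ and $\rho=\sqrt{1-h^2}$. For $t>0$ and $z\in\R$, a \emph{vector of type $(t,z)$} is a centered Gaussian vector with variances $e^z/(2at)$ and $e^{-z}/(2at)$ and correlation $\rho$. For $x,y\ge1$ put
$$r=xy,\qquad\zeta=\ln(x/y).$$
The distribution function of a vector of type $(t,z)$ at $(x,y)$ is $\exp(-\Psi_\rho(atr,\zeta-z))$, and
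\begin{equation}\label{geo}
re^{-|\zeta-z|}\ge\min(x^2,y^2)\,e^{-|z|}\ge e^{-|z|}.
\end{equation}
Write $\bar x=2a\ln x$ in case (P) and $\bar x=2a(x-1)$ in case (L). Our target is
\begin{equation}\label{target}
V(x,y)=-a^2\ln H_\lambda(\bar x,\bar y)=-\ln H_\lambda(\bar x-2\ln a,\bar y-2\ln a).
\end{equation}
We call a function of $(x,y)$ \emph{negligible} if it is $O(e^{-2a})$ uniformly in $x,y\ge1$. Define
$$\mathcal Af(x,y)=\iint\Psi_\rho(atr,\zeta-z)f(t,z)\frac{dt}t\,dz,\qquad\mathcal Bf(x,y)=\iint\chi\big(atre^{-|\zeta-z|}\big)f(t,z)\frac{dt}t\,dz.$$

We also use the coordinate $s$ given by $t=c(z)s+d(z)$, where
$$\text{(P)}\quad c(z)=e^{az^2/(2\lambda^2)},\ \ d(z)=0;\qquad\text{(L)}\quad c(z)=\cosh^2\frac z2,\ \ d(z)=\frac{2a}{\lambda^2}\sinh^2\frac z2 .$$
Thus $c\ge1$ and $d\ge0$. Let $\Omega_T=\{1/T\le s\le T,\ |z|\le T/\sqrt a\}$. Fix $T>\max(3,4\lambda)$, depending only on $\lambda$, so large that
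\begin{equation}\label{T}
S(s)-t/2\le-3\quad\text{at all points outside $\Omega_T$ with $s>0$}.
\end{equation}
This is possible because the left side is at most $S(s)-s/2$. It is also at most $\ln2-az^2/(2\lambda^2)$ in case (P), and at most $2-az^2/(4\lambda^2)$ in case (L). On $\Omega_{3T}$ the variable $t$ lies between two positive constants, and each derivative of the change of coordinates or of its inverse is bounded by a power of $a$.

Put $\mathcal D=t\partial_t$. Let $\mathcal S$ be the class of families $f=f_a$ of smooth real functions of $(t,z)$ that are supported in $\Omega_{2T}$ and satisfy, uniformly on that set,
$$|\mathcal D^i\partial_z^jf|\le e^{aS(s)+o(a)}\quad\text{for all fixed }i,j\ge0.$$

\begin{lemma}\label{mixture}
For every $\delta>0$ there is $f\in\mathcal S$ such that $\mathcal Af-V$ is negligible and, for large $a$, $f\ge a^3e^{aS(s)}$ on $\Omega_T$.
\end{lemma}

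\proofof{Lemma \ref{mixture}}
We use the following observation twice.
\begin{itemize}
\item[(N)] Suppose that $g$ vanishes on $\Omega_T$ and outside $\{s>0,\ |z|\le3T/\sqrt a\}$, and that $|g|\le(s+1/s)^3e^{aS(s)+o(a)}$. Then $\mathcal Bg$ is negligible.
\end{itemize}
Indeed, by \eqref{geo} the kernel of $\mathcal B$ is at most $e^{-at/2}$ wherever $g\neq0$. By \eqref{T}, we have $e^{a(S(s)-t/2)}\le e^{-3(a-4)}e^{4S(s)-2s}$ there. Finally $dt/t\le ds/s$, and $\int_0^\infty(s+1/s)^3e^{4S(s)-2s}ds/s$ is finite.

Fix a smooth cutoff $\theta=\theta_1(s)\theta_2(\sqrt a\,z)$, with $0\le\theta_1,\theta_2\le1$, that equals $1$ on $\Omega_T$ and is supported in $\Omega_{2T}$. Put
$$\chi_1(v)=-v\chi'(v)=\frac{\sqrt v\,e^{-v}}{2\sqrt\pi}.$$

\emph{Step 1: representing $V$ by $\mathcal B$.}
The exponent measure of $H_\lambda$ has density
$$\frac{e^{-\bar x}}{2\lambda}\varphi\Big(\lambda+\frac{\bar y-\bar x}{2\lambda}\Big)=\frac{\varphi(\lambda)}{2\lambda}\exp\Big(-\frac{\bar x+\bar y}2-\frac{(\bar x-\bar y)^2}{8\lambda^2}\Big).$$
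So $V(x,y)$ is the mass that $a^2$ times this measure gives to $\{(x',y'):x'>x\text{ or }y'>y\}$. On the positive quadrant we use the coordinates $r'=x'y'$ and $z=\ln(x'/y')$. The set becomes $\{r'>re^{-|\zeta-z|}\}$, and the density with respect to $dr'dz/r'$ is
\begin{equation}\label{dens}
C_\lambda a^4(r')^\iota\,V_0(c(z)r')\,e^{-ad(z)r'},\qquad C_\lambda=\varphi(\lambda)/\lambda,
\end{equation}
where $\iota=0$ in case (P) and $\iota=1$ in case (L). Put $f_0=0$ for $s\le0$, and for $s>0$ put
$$\text{(P)}\quad f_0=\frac{2\sqrt\pi\,C_\lambda a^4(as)^a}{\Gamma(a+1/2)},\qquad\text{(L)}\quad f_0=\frac{2C_\lambda a^4\,t^{1/2}}{c(z)^{3/2}s^{5/2}}\Big(1-\frac s{2a}\Big)e^{aS(s)}.$$
Then \eqref{dens} equals $\int\chi_1(atr')f_0(t,z)\,dt/t$. In case (P) this is the gamma integral. In case (L) it follows from
$$\sqrt y\,V_0(y)=\sqrt{\frac a\pi}\int_0^\infty s^{-5/2}\Big(1-\frac s{2a}\Big)e^{aS(s)-asy}ds,$$
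which is obtained from $V_0(y)=\int e^{-asy}m(s)\,ds$ by differentiating in $y$, multiplying by $-y/a$ and integrating by parts.

Integrating over $r'$ and $z$, we see that $\mathcal B(\theta_2f_0)$ is the mass of the above set within the positive quadrant, weighted by $\theta_2(\sqrt a\,z)$. For large $a$, the omitted mass lies in
$$\{\max(\bar x',\bar y')>0,\ |\bar x'-\bar y'|\ge T\sqrt a\}.$$
On $\{\bar x'>0\}$ the exponent measure is a probability measure under which $\bar x'-\bar y'$ is $N(2\lambda^2,4\lambda^2)$. So the omitted mass is at most $4a^2\big(1-\Phi(T\sqrt a/(2\lambda)-\lambda)\big)$, which is negligible because $T>4\lambda$. By (N), $\mathcal B((1-\theta_1)\theta_2f_0)$ is negligible too. Hence
\begin{equation}\label{step1}
V-\mathcal B(\theta f_0)\quad\text{is negligible}.
\end{equation}
The formulas for $f_0$ and Stirling's formula show that $\theta f_0\in\mathcal S$ and that $f_0\asymp a^4e^{aS(s)}$ on $\Omega_T$.

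\emph{Step 2: $\mathcal A$ is a small perturbation of $\mathcal B$.}
Let $f\in\mathcal S$, and split the kernel of $\mathcal A$ as $\Psi_1+(\Psi_\rho-\Psi_1)$. By \eqref{psichi}, the contribution of $\Psi_1$ is $\mathcal B(f+\mathcal R_1f)$, where
$$\mathcal R_1f(t,z)=\int f(t/u,z)\,\tilde\kappa(du).$$

Consider $\Psi_\rho-\Psi_1$ at $(atr,\xi)$, with $\xi=\zeta-z$ and $(t,z)\in\Omega_{2T}$. The two standardized thresholds are $x_1$ and $x_1e^{|\xi|}$, where $x_1\ge1$ for large $a$ by \eqref{geo}. Let $X,X'$ be independent standard Gaussian variables. Since $\Phi_\rho\ge1/4$ on the positive quadrant,
$$0\le\Psi_\rho-\Psi_1\le4\,\PP\big(X\le x_1,\ \rho X+hX'>x_1e^{|\xi|}\big)\le4\big(1-\Phi(|\xi|/h)\big).$$
So the range $|\xi|>\sqrt h$ contributes a negligible amount. By Lemma \ref{laplace}, the range $|\xi|\le\sqrt h$ contributes $\int e^{-atr}f_1(t,\zeta)\,dt/t$, where
$$f_1(t,z)=\int_{|\xi|\le\sqrt h}\int f(t/u,z-\xi)\,(\kappa_{\rho,\xi}-\kappa_{1,\xi})(du)\,d\xi .$$
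Put $f_2(t,z)=\int_1^\infty f_1(t/u,z)(u(u-1))^{-1/2}du$ and $\mathcal R_2f=(\partial_z^2-\mathcal D^2)f_2$. We use the identities
$$e^{-v}=2\int_1^\infty\frac{\chi_1(vu)}{\sqrt{u(u-1)}}\,du,\qquad(\partial_z^2-\mathcal D^2)\,\chi\big(atre^{-|\zeta-z|}\big)=2\chi_1(atr)\,\delta_\zeta(z).$$
The second holds in the sense of distributions, with $\delta_\zeta$ the unit mass at $\zeta$. They give
$$\int e^{-atr}f_1(t,\zeta)\frac{dt}t=2\int\chi_1(atr)f_2(t,\zeta)\frac{dt}t=\mathcal B(\mathcal R_2f).$$
No boundary terms arise, since $f_2$ vanishes for small $t$ and for large $|z|$, and $f_2$ and its derivatives grow at most logarithmically in $t$.

We now bound $\mathcal R_1f$ and $\mathcal R_2f$. Both operators commute with $\mathcal D$ and $\partial_z$. For $u\ge1$, the $s$-coordinate of $(t/u,z)$ is at most $s/u$. Since $\tilde\kappa$ is supported on $[2,\infty)$,
$$|\mathcal D^i\partial_z^j\mathcal R_1f|\le e^{aS(s/2)+o(a)}.$$
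In the integral defining $f_1$ we have $u\ge e^{-\sqrt h}$ and $|\xi|\le\sqrt h$. If $(t/u,z-\xi)$ lies in $\Omega_{2T}$ and has coordinate $s'$, then $s\ge s'-O(a\sqrt h)$. Hence $s\ge1/(3T)$ and $aS(s')\le aS(s)+o(1)$. In particular, only $u\le3Ts$ contribute to $f_2$. It follows that
$$|\mathcal D^i\partial_z^j\mathcal R_2f|\le\sqrt h\,(1+s)\,e^{aS(s)+o(a)}.$$
Both $\mathcal R_1f$ and $\mathcal R_2f$ vanish unless $s\ge1/(3T)$ and $|z|\le3T/\sqrt a$.

Define the linear operator $\mathcal Tf=\theta\cdot(\mathcal R_1f+\mathcal R_2f)$. By (N),
\begin{equation}\label{step2}
\mathcal Af-\mathcal B(f+\mathcal Tf)\quad\text{is negligible for every }f\in\mathcal S .
\end{equation}
For $s\le2T$ we have $S(s)-S(s/2)\ge1/(2T)$. So $\mathcal T$ maps $\mathcal S$ into $e^{-\eta a}\mathcal S$, where $\eta=\min(\delta/6,1/(2T))$.

\emph{Step 3: inversion.}
Fix an integer $J$ with $\eta J>S(2T)+2$ and let $f=\sum_{j=0}^{J-1}(-\mathcal T)^j(\theta f_0)$. Then $f\in\mathcal S$ and
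$$f+\mathcal Tf=\theta f_0-(-\mathcal T)^J(\theta f_0).$$
By the choice of $J$, the image of the last term under $\mathcal B$ is negligible. So $\mathcal Af-V$ is negligible by \eqref{step1} and \eqref{step2}. On $\Omega_T$ we have $|f-f_0|\le e^{aS(s)-\eta a+o(a)}$, which gives the lower bound for $f$. \qed

\proofof{Theorem \ref{th2}}
First let $\lambda\in(0,\infty)$. Take $\delta$ small enough for Lemma \ref{round}, and let $f$ be given by Lemma \ref{mixture}. In the coordinates $(s,z)$,
$$\mathcal Af=\iint\Psi_\rho(atr,\zeta-z)\,\frac{c(z)f(t,z)}t\,ds\,dz .$$
We replace this integral by its Riemann sum on $(\varepsilon\mathbb Z)^2$.

To bound the error, note that $\exp(-\Psi_\rho(atr,\zeta-z))$ is the integral of the density of a vector of type $(t,z)$ over a set that does not depend on $(t,z)$. A derivative of order $j$ of this density with respect to $(\ln t,z)$ equals the density times a polynomial in the standardized coordinates, with coefficients $O(h^{-2j})$. Its $L^1$ norm is therefore $O(h^{-2j})$. Since $e^{-\Psi_\rho}\ge1/4$, the derivatives of order $j$ of $\Psi_\rho(atr,\zeta-z)$ are also $O(h^{-2j})$, uniformly in $x,y\ge1$. The integrand is smooth and supported in $\Omega_{2T}$. By Poisson summation, for each fixed $j\ge3$ the error of the Riemann sum is at most
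$$\varepsilon^jh^{-2j}e^{aS(2T)+o(a)}=h^je^{aS(2T)+o(a)}.$$
This is negligible when $j$ is large.

By Lemma \ref{laplace} and \eqref{geo}, $\Psi_\rho(atr,\zeta-z)\le2e^{-at/2}$ on $\Omega_{2T}$. So by \eqref{T} the terms with $|z|>T/\sqrt a$ have a negligible sum. Put $\mathcal Z=\varepsilon\mathbb Z\cap[-T/\sqrt a,T/\sqrt a]$ and $w_{s,z}=\varepsilon^2c(z)f(t,z)/t$. We have shown that, uniformly in $x,y\ge1$,
$$V(x,y)=\sum_{z\in\mathcal Z}\sum_{s\in\mathcal G}w_{s,z}\Psi_\rho(atr,\zeta-z)+O(e^{-2a}).$$

For large $a$ we have $\#\mathcal Z\le\varepsilon^{-1}$, and for every $z\in\mathcal Z$ the weights $(w_{s,z})_s$ satisfy the assumptions of Lemma \ref{round}. Let $n_{s,z}$ be the resulting integers. By Lemma \ref{laplace},
$$\Psi_\rho(atr,\zeta-z)=\int e^{-ad(z)ru}\,e^{-as\,c(z)ru}\,\kappa_{\rho,\zeta-z}(du).$$
The measure does not depend on $s$, and on its support $c(z)ru\ge e^{-|z|}\ge y_a$ by \eqref{geo}. Lemma \ref{round} thus yields
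\begin{equation}\label{final}
\sup_{x,y\ge1}\Big|V(x,y)-\sum_{s,z}n_{s,z}\Psi_\rho(atr,\zeta-z)\Big|=O\big(e^{-a(\ell-3\delta)}\big),\qquad\sum_{s,z}n_{s,z}\le e^{a(S(q_0)+3\delta)}.
\end{equation}

Given a large $n$, take $a=(\ln n)/(S(q_0)+3\delta)$. Let the $n$th row contain $n_{s,z}$ independent vectors of type $(c(z)s+d(z),z)$ for each $(s,z)$. Fill the row up to length $n$ with independent vectors whose variances are so small that their maximum exceeds $1$ with probability at most $e^{-2a}$. By \eqref{final},
$$|F_n(x,y)-e^{-V(x,y)}|=O\big(e^{-a(\ell-3\delta)}\big)$$
uniformly in $x,y\ge1$. We have $V\ge a^2$ when $\min(x,y)=1$. By monotonicity, the same bound therefore holds when $\min(x,y)<1$.

In view of \eqref{target}, choose $\beta_n=1/(2a)$, with $\alpha_n=a^{1/a}$ in case (P) and $\alpha_n=1+(\ln a)/a$ in case (L). Then
$$\Delta_n=O\big(n^{-(\ell(q)-3\delta)/(S(q_0)+3\delta)}\big).$$
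As $\delta\downarrow0$ and then $q\uparrow q_0$, the exponent tends to $-\ell(q_0)/S(q_0)=-\gamma$. A diagonal choice of rows gives a single array with $\Delta_n\le n^{-\gamma+o(1)}$.

For the two extreme values of $\lambda$, take the first coordinates $X_{n,k}$ and the norming constants of the array just built for $\lambda=1$. Their normalized maximum is within $n^{-\gamma+o(1)}$ of the marginal limit law. Put $Y_{n,k}=X_{n,k}$ if $\lambda=0$, and let $(Y_{n,k})$ be an independent copy of $(X_{n,k})$ if $\lambda=\infty$. In either case $\Delta_n$ is at most twice the marginal error. Theorem \ref{th1} gives the reverse inequality for every $\lambda$. \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barakat, H. M., Nigm, E. M. and El-Adll, M. E. (2010). Comparison between the rates of convergence of extremes under linear and under power normalization. \emph{Statist. Papers} 51, 149--164.
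\item Borwein, J. M. and Borwein, P. B. (1987). \emph{Pi and the AGM}. Wiley, New York.
\item Braess, D. and Hackbusch, W. (2005). Approximation of $1/x$ by exponential sums in $[1,\infty)$. \emph{IMA J. Numer. Anal.} 25, 685--697.
\item Cohen, J. P. (1982). The penultimate form of approximation to normal extremes. \emph{Adv. Appl. Probab.} 14, 324--339.
\item Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. \emph{Proc. IEEE MILCOM}, 571--575.
\item Daubechies, I. and DeVore, R. (2003). Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order. \emph{Ann. of Math.} 158, 679--710.
\item Engelke, S., Kabluchko, Z. and Schlather, M. (2015). Maxima of independent, non-identically distributed Gaussian vectors. \emph{Bernoulli} 21, 38--61.
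\item Gonchar, A. A. and Rakhmanov, E. A. (1989). Equilibrium distributions and degree of rational approximation of analytic functions. \emph{Math. USSR-Sb.} 62, 305--348.
\item Hall, P. (1979). On the rate of convergence of normal extremes. \emph{J. Appl. Probab.} 16, 433--439.
\item Hall, P. (1980). Estimating probabilities for normal extremes. \emph{Adv. Appl. Probab.} 12, 491--500.
\item Hashorva, E., Peng, Z. and Weng, Z. (2016). Higher-order expansions of distributions of maxima in a H\"usler-Reiss model. \emph{Methodol. Comput. Appl. Probab.} 18, 181--196.
\item H\"usler, J. and Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.
\item Koyama, Y. M. (2023). Exponential sum approximations of finite completely monotonic functions. arXiv:2301.08931.
\item Liao, X. and Peng, Z. (2014). Convergence rate of maxima of bivariate Gaussian arrays to the H\"usler-Reiss distribution. \emph{Stat. Interface} 7, 351--362.
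\item Liao, X. and Peng, Z. (2015). Asymptotics and statistical inferences on independent and non-identically distributed bivariate Gaussian triangular arrays. arXiv:1505.03431.
\item Mhaskar, H. N. and Saff, E. B. (1985). Where does the sup norm of a weighted polynomial live? \emph{Constr. Approx.} 1, 71--91.
\item Pancheva, E. (1985). Limit theorems for extreme order statistics under nonlinear normalization. \emph{Lecture Notes in Math.} 1155, 284--309.
\item \emph{Sharp Gaussian approximation on the line} (2026). Preprint, arXiv:2612.31705.
\item Weng, Z. and Liao, X. (2017). Second order expansions of distributions of maxima of bivariate Gaussian triangular arrays under power normalization. arXiv:1701.00932.
\item Zhou, W. and Peng, Z. (2016). Asymptotic behaviors of bivariate Gaussian powered extremes. arXiv:1610.06823.
\end{list}

\end{document}
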